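\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Dp}{D_{\rm poly}}
\newcommand{\Ds}{D_{\rm stat}}
\newcommand{\cK}{\mathcal K(\boldsymbol\rho)}
\newcommand{\cL}{\mathcal L}
\newcommand{\fR}{\mathfrak R_T}

\title{Low-Rank Single-Index Bandits with Unknown Transforms:\\ Statistical and Computational Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

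\begin{document}
\maketitle

\begin{abstract}
Regret bounds for transformed-slice tensor bandits assume that the learner is given the orthogonal transform under which the slices have low rank. We remove this assumption for $d\times d\times q$ parameters, with an unknown monotone link and finite-variance noise. For $q\le d$, learning the transform costs only logarithmic factors in minimax regret. In polynomial time it costs at most a further factor $q^{1/4}$: one policy achieves this for every rank profile, with no rank input, incoherence, or spectral gap. For bounded ranks, the factor is necessary under the tensor PCA conjecture. For cubic tensors with slice rank $r$, the same policy has regret $\widetilde O(d^{5/4}r^{1/4}\sqrt T)$, the geometric mean of the known-transform and unstructured rates. We prove a matching low-degree bound, at every rank, for a Gaussian estimation problem that any better policy would solve. The policy never recovers the transform. It learns a linear denoising filter from robust estimates of three linear images of a Gram matrix.
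\end{abstract}

\section{Introduction}

In a tensor bandit each action is an array of interaction features, and high-dimensional learning relies on structure in the reward parameter. One common structure is low rank under a transform: after an orthogonal change of basis $U$ along the last mode, every frontal slice has small rank \cite{kernfeld}. Liu, Kang and Lee \cite{liu} obtain regret $\widetilde O(\sqrt{dr_UT})$ in this model with an unknown monotone link, where $r_U$ is the total slice rank. Their learner is handed $U$, which they list as a limitation. It is a serious one. In a wrong basis, $q$ slices of rank $r$ generally mix into slices of rank $\min(qr,d)$, and a mode that indexes doses or user groups has no canonical basis. How much of the benefit of low rank survives when the transform must be learned?

We show that the answer depends on computation. Table~\ref{tab} gives two cases of our results. The upper bounds hold for all rank profiles and horizons, under the assumptions of \cite{liu} with knowledge of $U$ removed. The lower bounds hold at large polynomial horizons for every regular design, provided in the computational case that it can be sampled efficiently. The algorithm rests on two observations. First, the parameter is fixed by a projection of small trace, and rearrangements of this projection have small nuclear norm whatever $U$ is. A convex program can therefore find a substitute for it. Second, greedy regret is quadratic in the direction error, so the slow estimation rate of that program still gives $\sqrt T$ regret.

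\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Slice rank $r$ & $U$ given \cite{liu} & $U$ unknown & $U$ unknown, polynomial time & Unstructured\\
\midrule
$r=O(1)$, $q\le d$ & $dq$ & $dq$ & $dq^{3/2}$ & $d^2q$\\
any $r$, $q=d$ & $d^2r$ & $d^2r$ & $d^{5/2}r^{1/2}$ & $d^3$\\
\bottomrule
\end{tabular}
\caption{The dimension $D$ in the optimal regret $\sqrt{DT}$, up to subpolynomial factors. Optimality in polynomial time is conditional on Assumption~\ref{ass:pca} in the first row and on Assumption~\ref{ass:ld} in the second.}
\label{tab}
\end{table}

\subsection{Related Work}

\noindent\textbf{Tensor and single-index bandits.}
Yi et al.\ \cite{yi} treat transformed slices with a given link and transform. Li et al.\ \cite{li} obtain $T^{2/3}$ rates for Tucker structure and for slice structure in a fixed basis. Our epoch scheme is that of Kang et al.\ \cite{kang}, and the paired Stein statistics are those of \cite{liu}. Quadratic regret under a margin condition is a known device \cite{gz}; here it follows from the score bound and the independence of the candidates.

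\noindent\textbf{Learned transforms.}
Data-dependent transforms are used in tensor completion and compression \cite{kong,newman}. To our knowledge, that literature gives neither minimax rates nor computational lower bounds for noisy observations with an unknown transform.

\noindent\textbf{Structured and robust estimation.}
The $d^{3/2}$ cost per rank-one component of a cubic tensor appears in \cite{hss,bm}. The closest algorithm is that of Montanari and Sun \cite{ms}, who contract two independent observations, reshape the result, and derive a denoising projection. Their overcomplete analysis assumes random components and rank below $d^{3/2}$. Our first rate branch is the analogue of these bounds. The second uses orthogonality in one mode and remains informative up to total rank nearly $d^2$, for arbitrary slices. Partial transposition and realignment come from entanglement theory \cite{peres,chenwu}. Our matrix median is a tuning-free relative of Minsker's estimators \cite{minsker15,minsker18}.

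\noindent\textbf{Computational lower bounds.}
Tensor PCA was introduced in \cite{rm}. Its conjectured threshold is supported by low-degree bounds and by reductions \cite{kwb,zx,bh}. We use Gaussian cloning \cite{bbh} and an adaptive form of the comparison of linear normal experiments \cite{ht}. Our low-degree bound starts from the cumulant inequality of Schramm and Wein \cite{sw}. Its proof uses invariance, as in \cite{kmw}, and graph sums of the type bounded in \cite{mingo}.

\section{Preliminaries}

\subsection{Problem Setting}

Actions lie in $\R^{d\times d\times q}$ with $q\le d^2$, and $N=d^2q$. For higher-order tensors, $q$ groups the trailing modes. In round $t\le T$ the learner sees $K\ge3$ fresh iid candidates $X_{t,a}$ from a known density $p$. It chooses one, $X_t$, and receives
\[
 y_t=f(\inner{X_t}{\Theta_*})+\eta_t .
\]
The noise is drawn independently from a fixed law depending only on $X_t$, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. The regret is
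\[
 R_T=\sum_{t\le T}r_t,\qquad r_t=\max_af(\inner{X_{t,a}}{\Theta_*})-f(\inner{X_t}{\Theta_*}).
\]
We write $\norm\cdot$ for the Frobenius norm and $\norm\cdot_*$ for the nuclear norm. Arrays are treated as vectors in covariance statements. The letters $c,C$ denote positive universal constants.

\subsection{Low-Rank Structure}

Fix caps $\boldsymbol\rho\in\{0,\dots,d\}^q$, not all zero. Put $r_U=\sum_k\rho_k$ and $m=\#\{k:\rho_k>0\}$, and define
\[
 \cK=\Big\{\sum_{k=1}^qM_k\otimes u_k:\ \operatorname{rank}M_k\le\rho_k,\ \ u_1,\dots,u_q\text{ orthonormal}\Big\}.
\]
We assume that $\Theta_*\in\cK$ and that its entrywise $\ell_1$ norm is at most $B$. This is the union, over all orthogonal $U$, of the classes in \cite{liu}. Our rates involve
\[
 \Ds=dr_U+mq,\qquad
 \Dp=\sum_{k=1}^q\phi(\rho_k),\qquad
 \phi(\rho)=\min\big\{\rho d\sqrt q,\ \sqrt{\rho d}\,\max(d,q),\ d^2\big\}.
\]
For an array $a$ with frontal slices $a_1,\dots,a_q$, let $a_{(1)}=[a_1\cdots a_q]\in\R^{d\times dq}$. Let $a_{(3)}\in\R^{q\times d^2}$ have rows $\vecop(a_k)$, and let $[a]=\sum_ka_k\otimes e_k\in\R^{dq\times d}$.

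\subsection{Score Function and Assumptions}

Let $\bar X$ be the mean of $p$ and $\varsigma$ the operator norm of its covariance. For a unit array $v$, let $p_v$ be the density of the candidate that maximizes $\inner vX$, and let $S^{p_v}=-\nabla\log p_v$ be its score.

\begin{assumption}[The monotone model of \cite{liu}]\label{ass:model}
The density $p$ is supported in $(-A,A)^N$, and its zero extension has integrable weak derivatives. Its score has second-moment matrix at most $MI$. The link is nondecreasing and $L_f$-Lipschitz on $[-AB,AB]$. If $\Theta_*\ne0$, then $\mu_v=\E_{p_v}f'(\inner X{\Theta_*})\ge\mu_{\min}$ for every unit $v$, where $0<\mu_{\min}\le L_f$. The learner knows $A,B,M,L_f,\sigma$ and can evaluate $S^{p_v}$.
\end{assumption}

Set $V=2L_f^2A^2B^2+\sigma^2$. We use three facts from \cite[Lemmas D.1 and G.1, Appendices E and F]{liu}.
\begin{enumerate}
\item[(F1)] For unit $v$ and $X\sim p$, the density of $\inner vX$ is at most $\sqrt M/2$. Also $M\varsigma\ge1$.
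\item[(F2)] For two independent rounds $(X,y),(X',y')$ played greedily with a unit $v$, the statistic
\[
 Z=\tfrac12(y-y')\big(S^{p_v}(X)-S^{p_v}(X')\big)
\]
has mean $\mu_v\Theta_*$ and second-moment matrix at most $JI$, for a known $J\le CK^2VM$.
\item[(F3)] For every $\theta$, $\E\max_a\inner\theta{X_{t,a}-\bar X}\ge\norm\theta/(8\sqrt M)$.
\end{enumerate}

Running time is measured in real arithmetic, with singular value decompositions and Gaussian sampling available. Convex programs are solved to additive accuracy one. The upper bound counts a score evaluation as one step, whereas the lower bounds charge a policy for computing its scores. The conventions agree when scores are computable in polynomial time. One example is $p\propto(A^2-\norm X^2)_+^a$, with $a\in\{2,5/2\}$ chosen to make $a+(N-1)/2$ an integer. Its projections have polynomial densities, with $M=O(N/A^2)$ and $M\varsigma\le2$.

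\section{Methods}

\subsection{Structured Estimation without the Transform}

Given iid arrays with mean $\theta\in\cK$, we seek a unit array $v$ with small
\[
 \gap_\theta(v)=\norm\theta-\inner\theta v .
\]

\noindent\textbf{A linear filter.}
Write $\theta=\sum_kM_k\otimes u_k$, and let $P_k$ project onto the column space of $M_k$. Then $P_*=\sum_kP_k\otimes u_ku_k^\top$ is a projection that fixes $[\theta]$. Applied to a noisy observation, it retains at most $dr_U$ dimensions of noise. Any other filter $0\preceq P\preceq I$ has squared bias at most $\inner{I-P}{[\theta][\theta]^\top}$, which is linear in $P$. To estimate this quantity we use three linear \emph{lifts}, defined for $F\in\R^{d\times d}$ and $H\in\R^{q\times q}$ by
\[
 \cL_1(F\otimes H)=F\otimes H^\top,\qquad
 \cL_2(F\otimes H)=\vecop(F)\vecop(H)^\top,\qquad
 \cL_3(F\otimes H)=\tr(F)H .
\]
Their noise levels in operator norm are
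\[
 \varepsilon_1=\varepsilon_3=d\sqrt q,\qquad \varepsilon_2=\sqrt d\,\max(d,q).
\]
The first two lifts of $P_k\otimes u_ku_k^\top$ have nuclear norms at most $\rho_k$ and $\sqrt{\rho_k}$. The third lift serves slices that are kept whole. These options give the three branches of $\phi$.

\noindent\textbf{Robust construction.}
A \emph{median} of matrices $W_1,\dots,W_\ell$ is a minimizer of $\ell^{-1}\sum_l\norm{W-W_l}_*$, up to additive error one. It is accurate in operator norm under second moments alone (Lemma~\ref{lem:median}). Large signal directions inflate the variance of the lifts, so Algorithm~\ref{alg} handles them first. It projects them out in the row mode and downweights them in the last mode, where a projection would destroy the structure. For a budget $D$, a weight matrix $\Xi$, and lift estimates $\widehat W_s$, it solves the semidefinite program
\begin{equation}\label{sdp}
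\begin{aligned}
 \max_{P,Q_1,Q_2,Q_3}\ \sum_{s=1}^3\inner{Q_s}{\widehat W_s}\quad\text{subject to}\quad
 &0\preceq P\preceq I,\quad d\tr P\le D,\quad \sum_s\varepsilon_s\norm{Q_s}_*\le2D,\\
 &(I\otimes\Xi^{-1})P(I\otimes\Xi^{-1})=\sum_s\cL_s^*(Q_s).
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{Direction estimation with a learned filter}\label{alg}
\begin{algorithmic}[1]
\Require $Z_1,\dots,Z_n$, a moment bound $J$, and a failure probability $\delta$.
\State Set $\ell=\lceil C\log(2N/\delta)\rceil$. If $n<5\ell$, return any unit array.
\State Form $5\ell$ disjoint averages of $b=\lfloor n/(5\ell)\rfloor$ samples, and multiply each by $\sqrt{b/J}$.
\State Divide these arrays $Y$ into groups I, II, III, IV of sizes $\ell,2\ell,\ell,\ell$.
\State Let $\widehat S_1$ and $\widehat S_3$ be medians of $Y_{(1)}$ and $Y_{(3)}$ over group I.
\For{each power of two $D$ in $[1,2N]$}
\State Let $\Pi$ project onto the top $\min\{d,\lfloor D/(dq)\rfloor\}$ left singular vectors of $\widehat S_1$.
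\State Let $S$ be the SVD truncation of $\widehat S_3$ to rank $\lfloor D/d^2\rfloor$.
\State Set $\Omega=(D/d^2)SS^\top/\norm S^2$ (zero if $S=0$) and $\Xi=(I+\Omega)^{-1/2}$.
\State Pair up group II, and define $[\widetilde Y]=((I-\Pi)\otimes\Xi)[Y]$.
\State Let $\widehat W_s$ be a median of $\cL_s([\widetilde Y][\widetilde Y']^\top)$ over the pairs. Solve \eqref{sdp} for $\widehat P$.
\State For each $Y$ in group III, set $[\widehat\theta]=(\Pi\otimes I)[Y]+\widehat P((I-\Pi)\otimes I)[Y]$.
\State List each $\widehat\theta/\norm{\widehat\theta}$, using any unit array when $\widehat\theta=0$.
\EndFor
\State Return the listed $v$ with the largest median of $\inner vY$ over group IV.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Direction estimation]\label{thm:est}
Let $Z_1,\dots,Z_n$ be iid with mean $\theta\in\cK$ and second-moment matrix at most $JI$, and let $\delta\in(0,1)$.
\begin{enumerate}
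\item[(a)] Algorithm~\ref{alg} runs in polynomial time. With probability at least $1-\delta$, its output satisfies
\[
 \gap_\theta(v)\le C\sqrt{J\Dp\log(2N/\delta)/n}.
\]
\item[(b)] An exhaustive search that is given $\boldsymbol\rho$ attains $\gap_\theta(v)\le C\sqrt{J\Ds\log(2n/\delta)/n}$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{F-ESTOR with Filtered Updates}

Our policy, F-ESTOR, starts from any unit array $v_0$. Epoch $i\ge0$ lasts $2^{i+1}$ rounds, during which the policy plays a candidate maximizing $\inner{v_i}X$. It then forms the $2^i$ paired statistics of (F2) and runs Algorithm~\ref{alg} with $\delta=1/(2T)$ to obtain $v_{i+1}$. It receives neither the transform nor the rank caps.

\subsection{Regret Analysis}

\begin{lemma}[Quadratic transfer]\label{lem:transfer}
For every unit $v$ and every $\mu>0$, greedy selection with $v$ satisfies
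\[
 \E r_t\le4K^2\varsigma\sqrt M\,(L_f/\mu)\gap_{\mu\Theta_*}(v).
\]
\end{lemma}

\begin{theorem}[Regret with an unknown transform]\label{thm:regret}
Under Assumption~\ref{ass:model}, for every $T\ge1$, F-ESTOR runs in polynomial time and satisfies
\[
 \E R_T\le C\,\frac{L_fK^3M\varsigma}{\mu_{\min}}\sqrt{V\Dp\,T\log(2NT)} .
\]
With the exhaustive search in place of Algorithm~\ref{alg}, the same bound holds with $\Ds$ in place of $\Dp$.
\end{theorem}

\noindent\textbf{Proof idea.}
At unit noise level, the filter has squared error of order $\Dp+\sqrt{\Dp}\norm\theta$. A regret bound linear in the estimation error would turn the second term into $T^{3/4}$. Lemma~\ref{lem:transfer} instead charges the squared error divided by $\norm\theta$, which removes the dependence on signal size. The details are in Appendices~\ref{app:est} and~\ref{app:regret}.

Since $\Dp\le\sqrt q\,dr_U$, the regret is at most $q^{1/4}$ times the known-transform rate for every profile, up to logarithms and model constants. When $q=d$, Cauchy--Schwarz gives
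\[
 \Dp=d^{3/2}\sum_k\sqrt{\rho_k}\le\sqrt{dr_U\cdot N}.
\]
The upper bounds also cover $d_1\times d_2$ slices with $d=\max(d_1,d_2)$: pad the statistics with zeros and crop the estimates before normalizing.

\subsection{Lower Bounds}

Fix any $p$ satisfying Assumption~\ref{ass:model}. Let $\fR(\pi)$ be the largest expected regret of a policy $\pi$ over all parameters, links, and noise laws in the model. The policy may know $\boldsymbol\rho$. Put
\[
 T_0=4096\,N^2\max\Big\{A^4M^2,\frac{\sigma^2M}{L_f^2B^2}\Big\},\qquad c_0=\frac1{32\sqrt{KM\varsigma}} .
\]
Below, $G$ denotes an independent array of iid standard Gaussians.

\begin{lemma}[From a policy to an estimator]\label{lem:sim}
Let $T\ge T_0$. Each policy $\pi$ yields a randomized map $Y\mapsto\widehat v$ with $\norm{\widehat v}\le1$. The map runs $\pi$ once, draws $KT$ samples from $p$, and otherwise takes polynomial time. If $Y=\theta+G$ with $\theta\in\cK$ and $\norm\theta^2\le N$, then
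\[
 \E\inner{\widehat v}\theta\ge c_0\norm\theta-\fR(\pi)/(\sigma\sqrt T).
\]
\end{lemma}

The proof uses an affine link and Gaussian noise. For centered designs, all our lower bounds therefore hold for ordinary linear tensor bandits.

\begin{theorem}[Minimax lower bound for every design]\label{thm:stat}
For every policy and every $T\ge T_0$,
\[
 \fR(\pi)\ge\frac{c\,\sigma}{KM\varsigma}\sqrt{\Ds T}.
\]
\end{theorem}

Thus $\sqrt{\Ds T}$ is the minimax rate at large horizons, up to logarithms and model constants. For $q\le d$ we have $\Ds\le2dr_U$.

For the computational statements let $d\to\infty$, with $q,\boldsymbol\rho,p,T$ depending on $d$. Call the sequence \emph{regular} if $K$ and $M\varsigma$ are bounded, $p$ can be sampled in polynomial time, and $T_0\le T\le d^{O(1)}$. Algorithms may use polynomial-size advice.

\begin{assumption}[Tensor PCA]\label{ass:pca}
Fix $k\ge3$ and $\epsilon>0$, and let $v_1,\dots,v_k$ be independent uniform unit vectors in $\R^n$. For every polynomial-time test between $G$ and $G+n^{k/4-\epsilon}v_1\otimes\dots\otimes v_k$, the sum of the two error probabilities is bounded away from zero for large $n$.
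\end{assumption}

\begin{theorem}[The factor $q^{1/4}$ is necessary]\label{thm:pca}
Under Assumption~\ref{ass:pca}, for every regular sequence, polynomial-time policy $\pi$, and $\epsilon>0$,
\[
 \fR(\pi)\ge d^{-\epsilon}\sigma\sqrt{md\sqrt q\,T}\qquad\text{for all large }d.
\]
\end{theorem}

This matches Theorem~\ref{thm:regret} for bounded caps, at all $m$ and $q$. The reduction hides a slice direction in an unused subspace, which second moments reveal once the slice has squared norm above $d\sqrt q$. For growing ranks we use all $q$ directions, so that the covariance carries no information about the basis. Let every cap equal $r$, fix $\epsilon>0$, and consider
\begin{equation}\label{prior}
 Y=\theta+G,\qquad
 \theta=\frac{\lambda}{d\sqrt r}\sum_{k=1}^q(F_kH_k^\top)\otimes u_k,\qquad
 \lambda^2=d^{-\epsilon}\min\{d\sqrt{qr},\,d^2\}.
\end{equation}
Here $F_k,H_k\in\R^{d\times r}$ are independent standard Gaussian matrices, and the $u_k$ are the columns of an independent Haar matrix in $SO(q)$. Then $\E\norm\theta^2=q\lambda^2$.

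\begin{theorem}[Low-degree bound at every rank]\label{thm:ld}
In model \eqref{prior}, suppose $d^\epsilon\ge2$. Every polynomial map $g:\R^N\to\R^N$ with $1+\deg g\le\min\{d^{c\epsilon},\sqrt q\}$ satisfies
\[
 \big(\E\inner{g(Y)}\theta\big)^2\le3d^{-\epsilon}\,\E\norm{g(Y)}^2\;\E\norm\theta^2 .
\]
\end{theorem}

Theorem~\ref{thm:ld} is unconditional. Passing to all efficient algorithms requires the low-degree heuristic for this model, which we do not derive from tensor PCA.

\begin{assumption}[Low-degree hypothesis for \eqref{prior}]\label{ass:ld}
For fixed $\epsilon>0$ and $q\ge d^{\Omega(1)}$, every polynomial-time estimator with $\norm{\widehat v}\le1$ has $\E\inner{\widehat v}\theta=o(\lambda\sqrt q)$.
\end{assumption}

\begin{corollary}\label{cor:ld}
Under Assumption~\ref{ass:ld}, consider a regular sequence with $q\ge d^{\Omega(1)}$ and all caps equal to $r$. For every polynomial-time policy $\pi$ and $\epsilon>0$,
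\[
 \fR(\pi)\ge d^{-\epsilon}\sigma\sqrt{q\min\{d\sqrt{qr},\,d^2\}\,T}\qquad\text{for all large }d .
\]
\end{corollary}

For $q\asymp d$ this matches the upper bound $\widetilde O(d^{5/4}r^{1/4}\sqrt T)$ for every $1\le r\le d$.

\section{Conclusion}

Square-root regret with a low-rank saving does not require a supplied transform. For $q\le d$, the whole saving survives statistically. Under the stated hardness assumptions, efficient learners lose a factor $q^{1/4}$ at bounded rank and a factor $(d/r)^{1/4}$ on cubic tensors. One rank-adaptive policy attains both rates.

\paragraph{Limitations and future work.}
The computational lower bounds on regret are conditional. For a common cap $r$, Theorem~\ref{thm:regret} and Corollary~\ref{cor:ld} can differ by the factor $\min\{r,\max(d/q,q/d)\}^{1/4}$, so growing ranks on unbalanced shapes remain open. So does the sharp efficient rate for general unbounded profiles. We retain the score access and signal condition of \cite{liu}, and we have not optimized the dependence on $K$. Nonmonotone links lack the quadratic transfer and call for a faster estimation rate. The semidefinite programs are large, and we report no experiments.

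\appendix
\section*{Roadmap}
Appendix~\ref{app:est} proves the estimation bounds, and Appendix~\ref{app:regret} converts them into regret. Appendix~\ref{app:lower} contains the simulation and its first two applications. Appendix~\ref{app:ld} proves the low-degree bound.

We use the following concentration inequality \cite[Theorem 5.17]{meckes}. Let $\Phi$ be a function of independent Haar matrices in $SO(q)$ that is $L$-Lipschitz in their joint Frobenius norm. Then
\begin{equation}\label{haar}
 \Pr(|\Phi-\E\Phi|>t)\le2\exp\big(-(q-2)t^2/(24L^2)\big).
\end{equation}

\section{Structured Estimation Proofs}\label{app:est}

For a random matrix $W$, put $\nu(W)=\max\{\op{\E WW^\top},\op{\E W^\top W}\}^{1/2}$. This quantity satisfies the triangle inequality.

\subsection{The Matrix Median}

\begin{lemma}\label{lem:median}
Let $W_1,\dots,W_\ell$ be iid $n_1\times n_2$ matrices with mean $\bar W$ and $\nu(W_1-\bar W)\le\nu_0$, where $\nu_0\ge1$. If $\ell\ge C\log((n_1+n_2)/\delta)$, then with probability at least $1-\delta$ every median $\widehat W$ satisfies $\op{\widehat W-\bar W}\le310\nu_0$.
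\end{lemma}

\noindent\textbf{Proof.}
Let $W'$ exactly minimize $\ell^{-1}\sum_l\norm{W-W_l}_*+\norm{W-\widehat W}_*/10$. Comparison with $W=\widehat W$ gives $\norm{W'-\widehat W}_*\le10$. Optimality gives subgradients $S_l$ of the nuclear norm at $W'-W_l$ with $\op{\ell^{-1}\sum_lS_l}\le1/10$.

Replace each matrix $W$ by its dilation $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, and put $\Delta=W'-\bar W$ and $E_l=W_l-\bar W$. Let $\Pi_l$ project onto the eigenspaces of $E_l$ whose eigenvalues exceed $30\nu_0$ in magnitude. Since $\E E_l^2\preceq\nu_0^2I$, we have $\E\Pi_l\preceq I/900$. The matrix Chernoff bound \cite{tropp} gives
\[
 \ell^{-1}\sum_l\Pi_l\preceq I/100
\]
except with probability $(n_1+n_2)(e/9)^{\ell/100}\le\delta$. Work on this event.

Suppose that $a=\op\Delta>300\nu_0$. A dilation has symmetric spectrum, so there is a unit $x$ with $\Delta x=ax$. For $x_l=(I-\Pi_l)x$,
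\[
 \norm{(\Delta-E_l-aI)x_l}=\norm{(\Delta-aI)\Pi_lx+E_lx_l}\le2a\norm{\Pi_lx}+a/10 .
\]
Let $\Pi_l^-$ project onto the nonpositive eigenspaces of $\Delta-E_l$. The left side is at least $a\norm{\Pi_l^-x_l}$. Hence $\norm{\Pi_l^-x}\le3\norm{\Pi_lx}+1/10$, and so $\ell^{-1}\sum_l\norm{\Pi_l^-x}^2\le(0.4)^2$.

Each $S_l$ is a symmetric contraction that acts as the identity on the positive eigenspaces of $\Delta-E_l$. Thus $S_l\succeq I-2\Pi_l^-$, and $\ell^{-1}\sum_lx^\top S_lx\ge0.68$. This contradicts the bound $1/10$. \hfill$\square$

\subsection{Moments of the Lifts}

\begin{lemma}\label{lem:lift}
Let $E$ be a centered array with covariance at most $I$. Let $b$ be an independent array with
\[
 \E\,b_{(1)}b_{(1)}^\top\preceq z^2dq\,I,\qquad \E\,b_{(3)}b_{(3)}^\top\preceq z^2d^2I .
\]
Then for $s=1,2,3$, both $\cL_s([E][b]^\top)$ and $\cL_s([b][E]^\top)$ have $\nu\le z\varepsilon_s$.
\end{lemma}

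\noindent\textbf{Proof.}
The second matrix is a transpose or a row and column permutation of the first, so consider $W_s=\cL_s([E][b]^\top)$. Its entries are
\[
 (W_1)_{(i,l),(i',k)}=(W_2)_{(i,i'),(k,l)}=\sum_jE_{ijk}b_{i'jl},\qquad (W_3)_{kl}=\inner{E_k}{b_l}.
\]
Condition on $b$. For fixed $x$, the vectors $W_sx$ and $W_s^\top x$ are linear in $E$. Their mean squared norms are therefore at most those obtained when $E$ has identity covariance. In that case, with $\Gamma_1=b_{(1)}b_{(1)}^\top$ and $\Gamma_3=b_{(3)}b_{(3)}^\top$, direct summation gives
\[
\begin{array}{c|ccc}
 &s=1&s=2&s=3\\\hline
 \E W_sW_s^\top& q\,I\otimes\Gamma_3& q\,I\otimes\Gamma_1&\tr(\Gamma_3)\,I\\
 \E W_s^\top W_s& d\,\Gamma_1\otimes I& d\,I\otimes\Gamma_3& q\,\Gamma_3
\end{array}
\]
Taking expectations over $b$ proves the claim. \hfill$\square$

Any centered array with covariance at most $I$ satisfies the hypotheses on $b$ with $z=1$.

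\subsection{Proof of Theorem~\ref{thm:est}(a)}

We always have $\gap_\theta(v)\le2\norm\theta\le2\sqrt J$, which settles the case $n<5\ell$. Otherwise rescale $\theta$ as in the algorithm. The arrays are then independent and of the form $Y=\theta+E$, with $E$ centered and of covariance at most $I$. Since $b\ge n/(10\ell)$, it suffices to prove $\gap_\theta(v)\le C\sqrt{\Dp}$ in these units.

Because $\Dp\le N$, the loop contains a value $D$ with $\Dp\le D\le2\Dp$. Fix it, and put $z=1+\norm\theta/\sqrt D$. We use seven events: five for medians, one for the filtered estimates, and one for selection. Our choice of $\ell$ makes each fail with probability at most $\delta/7$, conditionally on the earlier groups.

\noindent\textbf{Large directions.}
We have $\nu(E_{(1)})\le\sqrt{dq}$ and $\nu(E_{(3)})\le\max(d,\sqrt q)=d$. Lemma~\ref{lem:median} gives
\[
 \op{\widehat S_1-\theta_{(1)}}\le C\sqrt{dq},\qquad \op{\widehat S_3-\theta_{(3)}}\le Cd .
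\]
The $(j+1)$st singular value of an unfolding of $\theta$ is at most $\norm\theta/\sqrt{j+1}$. By Weyl's inequality,
\[
 \op{(I-\Pi)\theta_{(1)}}\le Cz\sqrt{dq},\qquad
 \op{\theta_{(3)}-S}\le Czd,\qquad
 \norm S\le Cz\sqrt D .
\]
Since $\Xi\Omega\Xi\preceq I$, we also have $\op{\Xi S}\le d\norm S/\sqrt D\le Czd$. Hence $\op{\Xi\theta_{(3)}}\le Czd$.

Define $[\theta^\circ]=((I-\Pi)\otimes I)[\theta]$ and $[\widetilde\theta]=(I\otimes\Xi)[\theta^\circ]$. A contraction along one mode does not increase the operator norm of any unfolding. Thus $\widetilde\theta$ meets the hypotheses on $b$ in Lemma~\ref{lem:lift}, with $Cz$ in place of $z$.

\noindent\textbf{Accuracy of the lifts.}
Condition on group I. Then $\widetilde Y=\widetilde\theta+\widetilde E$, where $\widetilde E$ has covariance at most $I$, and
\[
 [\widetilde Y][\widetilde Y']^\top-[\widetilde\theta][\widetilde\theta]^\top
 =[\widetilde E][\widetilde\theta]^\top+[\widetilde\theta][\widetilde E']^\top+[\widetilde E][\widetilde E']^\top .
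\]
Each term on the right is centered. Lemmas~\ref{lem:lift} and~\ref{lem:median} give
\begin{equation}\label{lifterr}
 \op{\widehat W_s-\cL_s([\widetilde\theta][\widetilde\theta]^\top)}\le Cz\varepsilon_s,\qquad s=1,2,3 .
\end{equation}

\noindent\textbf{Feasibility of an exact filter.}
Write $\theta^\circ=\sum_k(I-\Pi)M_k\otimes u_k$. Assign each $k$ a branch $s(k)\in\{1,2,3\}$ attaining the minimum in $\phi(\rho_k)$. If $s(k)=3$, let $P_k=I$. Otherwise let $P_k$ project onto the column space of $(I-\Pi)M_k$.

Then $P_*=\sum_kP_k\otimes u_ku_k^\top$ is an orthogonal projection that fixes $[\theta^\circ]$. In each branch $d\tr P_k\le\phi(\rho_k)$, so $d\tr P_*\le D$.

Put $w_k=\Xi^{-1}u_k$. The matrix $P_k\otimes w_kw_k^\top$ is the image under $\cL_{s(k)}^*$ of
\[
 P_k\otimes w_kw_k^\top,\qquad \vecop(P_k)\vecop(w_kw_k^\top)^\top,\qquad\text{or}\qquad w_kw_k^\top,
\]
according as $s(k)$ is $1$, $2$, or $3$. These have nuclear norms at most $\rho_k\norm{w_k}^2$, $\sqrt{\rho_k}\norm{w_k}^2$, and $\norm{w_k}^2$. Let $Q_s^*$ be the sum of those in branch $s$. Using $\varepsilon_3\le d^2$ and $\phi\le d^2$,
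\[
 \sum_s\varepsilon_s\norm{Q_s^*}_*\le\sum_k\phi(\rho_k)(1+u_k^\top\Omega u_k)\le D+d^2\tr\Omega\le2D .
\]
So $(P_*,Q^*)$ is feasible for \eqref{sdp}.

\noindent\textbf{Bias and variance.}
Every feasible point satisfies
\[
 \inner P{[\theta^\circ][\theta^\circ]^\top}=\sum_s\inner{Q_s}{\cL_s([\widetilde\theta][\widetilde\theta]^\top)} .
\]
By \eqref{lifterr}, this differs from the objective of \eqref{sdp} by at most $CzD$. Since $(I-\widehat P)^2\preceq I-\widehat P$, near-optimality gives
\[
 \norm{(I-\widehat P)[\theta^\circ]}^2\le\inner{P_*-\widehat P}{[\theta^\circ][\theta^\circ]^\top}\le CzD .
\]
For $Y=\theta+E$ in group III,
\[
 [\widehat\theta-\theta]=(\Pi\otimes I)[E]+\widehat P((I-\Pi)\otimes I)[E]-(I-\widehat P)[\theta^\circ].
\]
The first two terms have mean squared norms at most $dq\tr\Pi\le D$ and $d\norm{\widehat P}^2\le d\tr\widehat P\le D$. By Markov's inequality, except with probability $2^{-\ell}$, some estimate satisfies
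\[
 \norm{\widehat\theta-\theta}^2\le C\big(D+\sqrt D\norm\theta\big).
\]

\noindent\textbf{Selection.}
Assume $\theta\ne0$, since otherwise the gap is zero. The direction $v'$ listed for this estimate obeys $\norm{v'-\theta/\norm\theta}\le2\norm{\widehat\theta-\theta}/\norm\theta$. Therefore
\[
 \gap_\theta(v')=\frac{\norm\theta}2\Big\lVert v'-\frac\theta{\norm\theta}\Big\rVert^2
 \le\min\Big\{2\norm\theta,\ \frac{2\norm{\widehat\theta-\theta}^2}{\norm\theta}\Big\}\le C\sqrt D .
\]
For each listed $v$, the group IV median is within $2$ of $\inner v\theta$ except with probability $e^{-\ell/8}$, by the Chebyshev and Hoeffding inequalities. The list has at most $\ell(2+\log_2N)$ members. A union bound shows that the selected direction has gap at most $\gap_\theta(v')+4$.

Finally, the algorithm consists of polynomially many singular value decompositions and semidefinite programs of polynomial size. \hfill$\square$

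\subsection{Proof of Theorem~\ref{thm:est}(b)}

A unit element of $\cK$ can be written as $\sum_{k:\rho_k>0}(F_kH_k^\top)\otimes u_k$ with $F_k,H_k\in\R^{d\times\rho_k}$ and
\[
 \max_k\op{F_k}\le1,\qquad\sum_k\norm{H_k}^2\le1,\qquad\op{(u_k)_k}\le1 .
\]
This parametrization is trilinear, with norm at most one for these three norms. The three unit balls have total dimension $2dr_U+mq$. Volumetric nets of the balls therefore give a $1/n$-net of the unit elements, of log-cardinality at most $C\Ds\log(2n)$.

Split the sample into $\ell=\lceil C\Ds\log(2n/\delta)\rceil$ equal blocks. If $\ell>n$, the bound $2\sqrt J$ suffices. Otherwise return the net point $v$ with the largest median of the block averages of $\inner vZ$. With probability at least $1-\delta$, all these medians are within $2\sqrt{2J\ell/n}$ of their targets. The gap is then at most $\sqrt J/n+4\sqrt{2J\ell/n}$. \hfill$\square$

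\section{Regret Proofs}\label{app:regret}

Regret vanishes if $\Theta_*=0$, so assume otherwise.

\noindent\textbf{Proof of Lemma~\ref{lem:transfer}.}
Put $v_*=\Theta_*/\norm{\Theta_*}$, $\zeta_a=\inner{v_*}{X_{t,a}}$, and $\omega_a=|\inner{v_*-v}{X_{t,a}-\bar X}|$. If $a$ maximizes the true index and $b$ is chosen, greediness gives $0\le\zeta_a-\zeta_b\le\omega_a+\omega_b\le2\max(\omega_a,\omega_b)$. Summing over ordered pairs,
\[
 r_t\le L_f\norm{\Theta_*}\sum_{a\ne b}|\zeta_a-\zeta_b|\,\mathbf 1\{|\zeta_a-\zeta_b|\le2\omega_a\}.
\]
Given $X_{t,a}$, the variable $\zeta_b$ has density at most $\sqrt M/2$ by (F1). Each summand thus has mean at most $2\sqrt M\,\E\omega_a^2\le2\sqrt M\varsigma\norm{v-v_*}^2$. Now use $\gap_{\mu\Theta_*}(v)=\mu\norm{\Theta_*}\norm{v-v_*}^2/2$. \hfill$\square$

\noindent\textbf{Proof of Theorem~\ref{thm:regret}.}
Let $D$ be $\Dp$ or $\Ds$, according to the estimator. Condition on the history before epoch $i$. By (F2), its statistics are iid with mean $\theta_i=\mu_{v_i}\Theta_*\in\cK$. Apply Theorem~\ref{thm:est}, and bound the gap by $2\sqrt J$ on failure. This gives
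\[
 \E\gap_{\theta_i}(v_{i+1})\le C\sqrt{JD\log(2NT)/2^i}.
\]
Epoch $i+1$ has at most $2^{i+2}$ rounds, and its menus are independent of $v_{i+1}$ and $\theta_i$. Apply Lemma~\ref{lem:transfer} to it with $\mu=\mu_{v_i}\ge\mu_{\min}$. For epoch zero, use $\gap_{\theta_0}(v_0)\le2\sqrt J$. The sum of $2^{i/2}$ over completed epochs is at most $C\sqrt T$. Substituting $J\le CK^2VM$ finishes the proof. \hfill$\square$

\section{Lower-Bound Proofs}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:sim}}

Associate with $\theta$ the instance
\[
 \Theta_*=\frac{\sigma\theta}{L_f\sqrt{4KT\varsigma}},\qquad f(u)=L_f\big(u-\inner{\bar X}{\Theta_*}\big),\qquad\eta_t\sim\mathcal N(0,\sigma^2).
\]
The entrywise $\ell_1$ norm of $\theta$ is at most $\sqrt N\norm\theta\le N$. Since $T\ge T_0$ and $1/\varsigma\le M$, the budget $B$ is respected, and the instance lies in the model. Put $x_{t,a}=(X_{t,a}-\bar X)/\sqrt{4KT\varsigma}$, and let $x_t$ correspond to the chosen candidate. Then $y_t/\sigma$ has conditional law $\mathcal N(\inner{x_t}\theta,1)$.

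\noindent\textbf{Menus.}
Draw all menus in advance, and let $\mathcal G$ be the event $\sum_{t,a}x_{t,a}x_{t,a}^\top\preceq I/2$. The sum has mean at most $I/4$. As $\norm{X-\bar X}^2\le4A^2N$, its mean squared Frobenius deviation is at most $A^4N^2/(KT\varsigma^2)$. Hence
\[
 \Pr(\mathcal G^c)\le\frac{16A^4N^2}{KT\varsigma^2}\le\frac1{256KM\varsigma}.
\]
On $\mathcal G^c$, output $\widehat v=0$.

\noindent\textbf{Exact simulation.}
On $\mathcal G$, show the menus to $\pi$ in order. Maintain a pair $(\Lambda,\xi)$, initially $(I,Y)$. When $\pi$ chooses $x$, draw $g\sim\mathcal N(0,1)$ and set
\[
 y=x^\top\Lambda^{-1}\xi+\sqrt{1-x^\top\Lambda^{-1}x}\;g,\qquad \xi'=\xi-yx,\qquad\Lambda'=\Lambda-xx^\top .
\]
Give $\pi$ the reward $\sigma y$. The square root is real because $\Lambda'\succeq I/2$.

Suppose that $\xi\sim\mathcal N(\Lambda\theta,\Lambda)$ given the menus and the history, as holds initially. Then $y\sim\mathcal N(\inner x\theta,1)$ and $\operatorname{Cov}(\xi,y)=x$. So $\xi'$ is independent of $y$ and has law $\mathcal N(\Lambda'\theta,\Lambda')$. By induction, the interaction on $\mathcal G$ has exactly the law of the bandit.

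\noindent\textbf{Output.}
On $\mathcal G$, let $\widehat v=T^{-1/2}\sum_tx_t$. Then $\norm{\widehat v}^2\le\op{\sum_tx_tx_t^\top}\le1$, and
\[
 \sqrt T\inner{\widehat v}\theta=\sum_t\max_a\inner{x_{t,a}}\theta-R_T/\sigma .
\]
The variable $\max_a\inner\theta{X_{t,a}-\bar X}$ has second moment at most $K\varsigma\norm\theta^2$. By (F3) and Cauchy--Schwarz, its expectation restricted to $\mathcal G$ is at least $\norm\theta/(16\sqrt M)$. Since $R_T\ge0$, we also have $\E[R_T\mathbf 1_{\mathcal G}]\le\fR(\pi)$. These two bounds prove the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:stat}}

We use two priors on $\cK$ with $\norm\theta=\lambda$.
\begin{itemize}
\item For $n_0=dr_U$, take $\theta$ uniform on the sphere of arrays whose $k$th slice is supported on its first $\rho_k$ columns.
\item For $n_0=mq$, take $\theta=\lambda m^{-1/2}\sum_{k:\rho_k>0}E_k\otimes u_k$. Here the $E_k$ are distinct coordinate matrices, which exist because $m\le d^2$, and $(u_k)$ is Haar in $O(q)$.
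\end{itemize}
In both cases $\inner v\theta$ is centered and sub-Gaussian with variance proxy $C_1\lambda^2/n_0$ for every fixed $\norm v\le1$, with $C_1\ge1$ universal. The first case is concentration on the sphere. In the second, $\inner v\theta$ is a linear $\lambda m^{-1/2}$-Lipschitz function of $(u_k)$. Apply \eqref{haar} on each component of $O(q)$ if $q\ge3$, and use boundedness if $q\le2$.

The Gaussian channel has mutual information $I(\theta;Y)\le\lambda^2/2$. The Donsker--Varadhan inequality and data processing give
\[
 \E\inner{\widehat v}\theta\le\sqrt{2C_1(\lambda^2/n_0)\,I(\theta;Y)}\le\lambda^2\sqrt{C_1/n_0}.
\]
Choose $\lambda=(c_0/2)\sqrt{n_0/C_1}\le\sqrt N$. Lemma~\ref{lem:sim} yields $\fR(\pi)\ge c_0\lambda\sigma\sqrt T/2$. Take the larger of the two values of $n_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pca}}

Suppose that the bound fails for infinitely many $d$.

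\noindent\textbf{Parameters.}
Fix an integer $i\ge\max(4,6/\epsilon)$. Put $n=\lfloor d^{1/i}\rfloor$, and define $j\ge0$ by $n^j\le\lceil q/2\rceil<n^{j+1}$. As $j$ is bounded, pass to a subsequence on which it is constant. Let $k=2i+j$ and
\[
 \lambda^2=n^{k/2-2},\qquad m_0=\min\{\lceil m/2\rceil,\lfloor\lambda^2/n\rfloor\}.
\]
For large $d$ we have $\lambda^2\ge cd\sqrt q\,n^{-5/2}$. Since $m\le q\le d\sqrt q$, also $m_0\ge\max\{1,cmn^{-7/2}\}$. Thus
\[
 cd^{-\epsilon}md\sqrt q\le m_0\lambda^2\le n^k\le N .
\]
In particular, $\fR(\pi)\le(c_0/2)\sigma\lambda\sqrt{m_0T}$ far enough along the subsequence.

We build a test for order-$k$ tensor PCA at strength $n^{k/4-1/2}=\lambda\sqrt n$. Append $n-1$ pure-noise tensors to the input, and mix all $n$ by an orthogonal matrix with constant first column. Given the spike, this produces $n$ independent copies at strength $\lambda$. Under the null it produces $n$ independent noise tensors. Process each of the first $n-1$ copies independently, as follows.

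\noindent\textbf{Hiding one spike among many.}
Group the modes into an $n^i\times n^i\times n^j$ array. Extend it to size $d\times d\times q$ with fresh Gaussian entries. Add
\[
 \lambda\sum_{l=2}^{m_0}a_l\otimes b_l\otimes e_{n^j+l-1},
\]
where $a_l,b_l$ are independent uniform unit vectors. The indices fit because $n^j+m_0-1\le q$. The added last-mode vectors are exactly orthogonal to the hidden one. Finally, rotate the three modes by independent Haar orthogonal matrices.

In the planted case, conditionally on the hidden spike, the result is $\lambda\sum_{l\le m_0}s_l+G$. The $s_l$ are unit rank-one arrays, and $s_1$ is the rotated hidden spike. Their first two factors are iid uniform, and their last factors form an independent Haar frame. Hence they are orthonormal and exchangeable, and their sum lies in $\cK$.

Apply Lemma~\ref{lem:sim} to this array alone. It gives $\E\sum_l\inner{\widehat v}{s_l}\ge c_0\sqrt{m_0}/2$. Also $\sum_l\inner{\widehat v}{s_l}^2\le1$. By exchangeability,
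\[
 \E\inner{\widehat v}{s_1}\ge\frac{c_0}{2\sqrt{m_0}},\qquad\E\inner{\widehat v}{s_1}^2\le\frac1{m_0}.
\]
Undo the rotations on $\widehat v$, and restrict it to the original coordinates.

\noindent\textbf{The test.}
Let $\bar v$ be the average of the $n-1$ outputs, so that $\norm{\bar v}\le1$. Declare a spike if the inner product of $\bar v$ with the last copy exceeds
\[
 t_*=\frac{c_0\lambda}{8\sqrt{m_0}}\ge\frac{c_0\sqrt n}8 .
\]
Under the null, the statistic is conditionally a centered Gaussian of variance at most one. In the planted case, Chebyshev's inequality shows that its conditional mean is at least $2t_*$, except with probability $16/(c_0^2(n-1))$. Regularity keeps $c_0$ bounded away from zero, so both error probabilities tend to zero along the subsequence. The test runs in time polynomial in $n$, contradicting Assumption~\ref{ass:pca}. \hfill$\square$

\section{The Low-Degree Bound}\label{app:ld}

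For a Haar matrix $U\in SO(q)$ with columns $u_k$, put $\mathsf T_{2p}(U)=\sum_ku_k^{\otimes2p}$. Joint cumulants $\kappa$ of random tensors are taken entrywise. For a set partition $\alpha$, let $\mu(\alpha)=(-1)^{|\alpha|-1}(|\alpha|-1)!$ be its coefficient in the moment--cumulant formula.

\subsection{Cumulants of a Random Basis}

\begin{lemma}\label{lem:basis}
Let $p_1,\dots,p_b\ge1$, $w=\sum_ip_i$, and $4\le n=2w\le\sqrt q$. Then $\mathsf K=\kappa(\mathsf T_{2p_1},\dots,\mathsf T_{2p_b})$ satisfies
\[
 \norm{\mathsf K}\le n^{Cn}q^{1-w/2}.
\]
\end{lemma}

\noindent\textbf{Proof: reduction to pairings.}
The tensors $\mathsf T_{2p}$ are unaffected by the signs of the $u_k$. Hence $\mathsf K$ is invariant under all of $O(q)$. By the first fundamental theorem of invariant theory, it lies in the span of the tensors $\delta_\gamma$. Here $\gamma$ is a perfect matching of the $n$ indices, and $\delta_\gamma$ is the corresponding product of Kronecker deltas.

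The Gram matrix of the $\delta_\gamma$ has nonnegative entries and diagonal $q^w$. By Wick's formula, each row sums to the $w$th moment of a $\chi_q^2$ variable. That moment is $q(q+2)\cdots(q+2w-2)\le e^{1/4}q^w$. The least eigenvalue is therefore at least $q^w/2$, and
\[
 \norm{\mathsf K}^2\le2q^{-w}\sum_\gamma\inner{\mathsf K}{\delta_\gamma}^2 .
\]
It remains to show that $|\inner{\mathsf K}{\delta_\gamma}|\le n^{Cn}q$ for each $\gamma$.

\noindent\textbf{Proof: graph sums.}
The matching $\gamma$ defines a multigraph on $\{1,\dots,b\}$ in which vertex $i$ has degree $2p_i$. Let it have $h$ connected components. For a partition $\alpha$ of the vertices, give each block an independent Haar matrix, and let $U_{\alpha(i)}$ be the matrix of the block containing $i$. The moment--cumulant formula gives
\[
 \inner{\mathsf K}{\delta_\gamma}=\sum_\alpha\mu(\alpha)\,\E\prod_{a=1}^hX_a^\alpha,\qquad
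 X_a^\alpha=\sum_{(k_i)}\ \prod_{\text{edges }ii'}\big(U_{\alpha(i)}^\top U_{\alpha(i')}\big)_{k_ik_{i'}} .
\]
The sum defining $X_a^\alpha$ assigns an index in $\{1,\dots,q\}$ to each vertex of component $a$. The product runs over the edges of that component.

All degrees are even, so each component has an Euler tour, which visits vertex $i$ exactly $p_i$ times. Give each visit its own summation index. Equality of the indices $k,k'$ at two successive visits to a vertex can be enforced by $\mathbf 1\{k=k'\}=\E\,\xi_k\xi_{k'}$, with a fresh vector $\xi$ of independent signs. Thus $X_a^\alpha$ is an average of traces of products of orthogonal matrices. The factors are diagonal sign matrices and at most $n$ Haar matrices or their transposes.

It follows that $|X_a^\alpha|\le q$ and that $X_a^\alpha$ is $n\sqrt q$-Lipschitz in the Haar matrices. By \eqref{haar},
\begin{equation}\label{fluct}
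 \norm{X_a^\alpha-\E X_a^\alpha}_{L^h}\le Cn\sqrt h .
\end{equation}

\noindent\textbf{Proof: cancellation between components.}
Expand $\E\prod_aX_a^\alpha$ as a sum, over partitions of the $h$ components, of products of joint cumulants. Consider a partition with at least two blocks. It splits the vertices into two nonempty sets such that its term depends on $\alpha$ only through the restrictions $\alpha_1,\alpha_2$ to these sets.

For fixed $\alpha_1,\alpha_2$, the coefficients $\mu(\alpha)$ sum to zero. To see this, let $(x)_j$ denote the falling factorial. Counting colorings with $x$ colors gives $\sum_\alpha(x)_{|\alpha|}=(x)_{|\alpha_1|}(x)_{|\alpha_2|}$, where the sum runs over $\alpha$ with the given restrictions. The coefficient of $x$ is $\sum_\alpha\mu(\alpha)$ on the left and zero on the right.

Only the one-block partition survives, so
\[
 \inner{\mathsf K}{\delta_\gamma}=\sum_\alpha\mu(\alpha)\,\kappa(X_1^\alpha,\dots,X_h^\alpha).
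\]
If $h=1$, each cumulant is at most $q$ in magnitude. If $h\ge2$, the variables may be centered, and H\"older's inequality with \eqref{fluct} bounds each cumulant by $h^{2h}(Cn\sqrt h)^h$. Finally $\sum_\alpha|\mu(\alpha)|\le b^{2b}$ and $h\le b\le n$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ld}}

We use \cite[Theorem 2.2]{sw}. In the model $Y=\theta+G$, for an entry $\theta_x$ and a scalar polynomial $g_x$ of degree at most $k$, it states that
\[
 (\E g_x(Y)\theta_x)^2\le\E g_x(Y)^2\sum_{|\beta|\le k}\kappa_\beta^2/\beta! .
\]
Here $\beta$ is a multi-index, and $\kappa_\beta$ is the joint cumulant of $\theta_x$ and the entries of $\theta$ listed by $\beta$. Let $\kappa_n(\theta)$ be the $n$th cumulant tensor. Summing over $x$ with Cauchy--Schwarz gives
\begin{equation}\label{sw}
 \big(\E\inner{g(Y)}\theta\big)^2\le\E\norm{g(Y)}^2\sum_{n\le1+\deg g}\norm{\kappa_n(\theta)}^2 .
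\end{equation}
Odd cumulants vanish by symmetry. The covariance of $\theta$ is $(\lambda^2/d^2)I$, so
\[
 \norm{\kappa_2(\theta)}^2=q\lambda^4/d^2\le d^{-\epsilon}q\lambda^2 .
\]

Now let $n=2w\ge4$, and put $\tau=\lambda/(d\sqrt r)$. Given $U$, the array $\theta$ is a sum of $qr$ independent terms. Its conditional cumulant of order $2p$ is
\[
 r\tau^{2p}\,\kappa_{2p}(a\otimes a')\otimes\mathsf T_{2p}(U),
\]
where $a,a'$ are independent standard Gaussian vectors in $\R^d$. Its odd conditional cumulants are zero. Wick's formula gives $\norm{\E(a\otimes a')^{\otimes2p}}\le(2p)^{2p}d^p$. The moment--cumulant formula then gives $\norm{\kappa_{2p}(a\otimes a')}\le(2p)^{Cp}d^p$.

The law of total cumulance writes $\kappa_n(\theta)$ as a sum over at most $n^n$ partitions of the $n$ positions. Each term is the joint cumulant, over $U$, of the conditional cumulants of the blocks. Since the basis is complete, $\mathsf T_2=I$ is deterministic. Every partition with a block of size two therefore contributes zero.

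A remaining partition has block sizes $2p_1,\dots,2p_b$ with all $p_i\ge2$. Put
\[
 \eta=\frac{r\tau^4d^2}q=\frac{\lambda^4}{rd^2q}\le d^{-2\epsilon}.
\]
By Lemma~\ref{lem:basis}, the corresponding term has norm at most
\[
 n^{Cn}q^{1-w/2}\prod_ir(\tau^2d)^{p_i}=n^{Cn}q\prod_ir^{1-p_i/2}\eta^{p_i/2}\le n^{Cn}q\,\eta^{w/2}.
\]
For $n\le d^{c\epsilon}$ with $c$ small enough, it follows that $\norm{\kappa_{2w}(\theta)}^2\le q^2d^{-\epsilon w}$. These terms sum to at most $2q^2d^{-2\epsilon}$ over $w\ge2$. Because $q\le d^2$ implies $q\le d^\epsilon\lambda^2$, the sum is at most $2d^{-\epsilon}q\lambda^2$. Substituting into \eqref{sw} proves the theorem. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:ld}}

Draw $\theta$ from \eqref{prior}, so that $\theta\in\cK$. The norm $\norm\theta$ does not depend on $U$, and the entries of $F_kH_k^\top$ are Gaussian polynomials of degree two. Hypercontractivity gives $\E\norm\theta^4\le81(q\lambda^2)^2$, and H\"older's inequality then gives $\E\norm\theta\ge\lambda\sqrt q/9$. By Markov's inequality, $\Pr(\norm\theta^2>N)\le d^{-\epsilon}$.

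Apply Lemma~\ref{lem:sim} when $\norm\theta^2\le N$, and use $\inner{\widehat v}\theta\ge-\norm\theta$ otherwise. Cauchy--Schwarz yields
\[
 \E\inner{\widehat v}\theta\ge\big(c_0/9-2d^{-\epsilon/2}\big)\lambda\sqrt q-\fR(\pi)/(\sigma\sqrt T).
\]
Whenever the claimed bound fails, the last term is smaller than $d^{-\epsilon/2}\lambda\sqrt q$. Failure for infinitely many $d$ would thus give a polynomial-time estimator with $\E\inner{\widehat v}\theta\ge c_0\lambda\sqrt q/10$ infinitely often. This contradicts Assumption~\ref{ass:ld}. \hfill$\square$

\end{document}
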